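# Nonparametric Discrimination: Exact Error Exponents for Densities at Small Tolerances

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A point of $\mathbb R^p$ has been drawn from one of two distributions, $F$ and $G$, and we must say from which. If their densities $f$ and $g$ are known, the likelihood ratio procedure $L(c)$ chooses $F$ where $f>cg$ and $G$ where $f<cg$. Here $c>0$ is given, and $L(c)$ minimizes the risk $P_F(\text{choose }G)+cP_G(\text{choose }F)$.

Suppose instead that we have independent samples $X_1,\dots,X_m$ from $F$ and $Y_1,\dots,Y_n$ from $G$, and put $N=m+n$. Among the $k$ observations nearest to the point $z$, let $M_1$ be $X$'s and $M_2$ be $Y$'s. The *nearest neighbour procedure* of Fix and Hodges [1] chooses $F$ when $M_1/m>cM_2/n$, and $G$ otherwise.

Consider the probability that the samples yield a procedure which falls short of $L(c)$ by at least a tolerance $\varepsilon$. Three questions may be asked about it, in order of increasing precision:

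(i) Does it tend to zero?

(ii) Is it exponentially small in $N$?

(iii) What is the exponent, and can another consistent procedure have a larger one?

Fix and Hodges answered (i) under continuity assumptions, with $k\to\infty$, $k/N\to0$, and $m$ and $n$ of the same order. Stone [2] removed all assumptions on the distributions, and almost sure convergence in that generality is proved in [3]. Recent work treats metric spaces [4, 5].

Question (ii) was answered by Devroye and Györfi [6] and Zhao [7]. Their result is usually stated for the majority vote based on $N$ independent labelled observations with a Lebesgue density. If $L_N$ is its error probability given the sample and $L^*$ is the Bayes error, then for large $N$

$$P(L_N-L^*>\varepsilon)\le 2\exp\{-N\varepsilon^2/(72\gamma_p^2)\};\tag{1}$$

see [8, Theorem 11.1]. The cone covering number $\gamma_p$ grows exponentially with $p$. The bounds of Chaudhuri and Dasgupta [9] avoid this number, but are exponential in $k$ rather than $N$.

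Exact exponents are known for the $L_1$ error of kernel and histogram density estimates [10, 11], and the optimality of such exponents is studied in [12]. Those estimates are linear in the empirical measure. We know of no earlier answer to (iii) for nearest neighbours, where an unusual sample changes the neighbourhoods as well as the votes.

We answer (iii) for small $\varepsilon$. We assume that $f$ and $g$ are Lebesgue densities, that distance is given by a norm, and that

$$k\to\infty,\qquad k/N\to0,\qquad (m/N,\,n/N)\to\pi=(\pi_1,\pi_2),\quad \pi_1,\pi_2>0.\tag{2}$$

No continuity, boundedness or tail condition is imposed.

(a) Suppose that $f/g$ takes values arbitrarily close to $c$, in the sense of condition (C) below. For all sufficiently small $\varepsilon$ we find the exact exponent, and show that no procedure consistent for all densities has a larger one (Theorem 6).

(b) In the setting of (1), for $\varepsilon$ below an absolute constant, the right side of (1) may be replaced by
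$$(1-\varepsilon^2)^{N/2}e^{o(N)}$$
in every dimension and for every norm. This is the best exponent that holds for all densities (Theorem 7).

(c) If singular distributions are admitted, no positive exponent independent of the dimension exists (Theorem 8).

Section 2 describes the best exponent one could hope for. Section 3 proves the inequality on which the results rest, and Section 4 applies it to samples of Poisson size. Sections 5 and 6 draw the conclusions.

## 2. The notion of efficiency

We measure the loss of a procedure, given the samples, by

$$\Delta_N=\int w(z)\,1\{\text{the procedure and }L(c)\text{ disagree at }z\}\,dz,$$

where either $w=|f-cg|$ or $w=(f+cg)1\{f\ne cg\}$. The first choice gives the *excess risk*. The second gives the *disagreement*, which corresponds to the notion of consistency in [1]. Unless one is specified, our statements apply to both.

**Definition 1.** A sequence of procedures is *consistent* if its disagreement tends to zero in probability for every pair of Lebesgue densities.

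For a vector $u=(u_1,u_2)$ write $|u|=|u_1|+|u_2|$. For nonnegative vectors $u,a$ and $0<\tau<1$ put

$$\varphi(u|a)=\sum_{j=1}^2\Big(u_j\log\frac{u_j}{a_j}-u_j+a_j\Big),\qquad \ell_\tau(u)=(1-\tau)u_1-\tau u_2,$$

with the usual conventions at zero. We write $\ell$ for $\ell_\tau$.

In this section and in Section 5,
$$a=(\pi_1f,\pi_2g),\qquad \tau=\frac{c\pi_1}{c\pi_1+\pi_2}.$$
Thus $\ell(a)$ has the sign of $f-cg$. Let $\sigma(z)=-1$ where $f>cg$ and $\sigma(z)=1$ elsewhere, so that $\sigma$ points to the wrong decision. For a pair $u$ of nonnegative integrable functions define

$$K(u)=\int\varphi(u|a),\qquad D(u)=\int w\,1\{\sigma\ell(u)>0\}.$$

If $\int u=\pi$, then $u=(\pi_1f',\pi_2g')$ for probability densities $f',g'$, and
$$K(u)=\pi_1\,\mathrm{KL}(f'|f)+\pi_2\,\mathrm{KL}(g'|g).$$
In that case $D(u)$ measures the set on which the likelihood ratio procedures for $(f',g')$ and $(f,g)$ are opposed. For $\varepsilon,t\ge0$ put

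$$I(\varepsilon)=\inf\Big\{K(u):\int u=\pi,\ D(u)\ge\varepsilon\Big\},$$

$$\Lambda(t)=\sup_{\varepsilon\ge0}\{t\varepsilon-I(\varepsilon)\}=\sup\Big\{tD(u)-K(u):\int u=\pi\Big\}.$$

The following limit on performance is an instance of Bahadur's change of measure argument [13].

**Theorem 1.** *For every consistent sequence of procedures, every pair of densities and every $\varepsilon>0$,*
$$\liminf N^{-1}\log P(\Delta_N\ge\varepsilon)\ge-I(\varepsilon+).$$

*Proof.* Take $u=(\pi_1f',\pi_2g')$ with $K(u)<\infty$ and $D(u)>\varepsilon$. Let $P'$ denote sampling from $f',g'$, with $\Delta_N$ still computed from $f,g$.

On the set $\{\sigma\ell(u)>0\}$ the finite measure $w\,dz$ is absolutely continuous with respect to $(f'+cg')\,dz$. Consistency for $f',g'$ therefore gives $P'(\Delta_N\ge\varepsilon)\to1$. By the law of large numbers, $N^{-1}\log(dP'/dP)\to K(u)$ in $P'$-probability. Hence, for every $\eta>0$,
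$$P(\Delta_N\ge\varepsilon)\ge(1-o(1))e^{-N(K(u)+\eta)}.$$
Take the infimum over $u$. ∎

**Definition 2.** A consistent sequence is *efficient at $\varepsilon$*, for the pair $f,g$, if $N^{-1}\log P(\Delta_N\ge\varepsilon)\to-I(\varepsilon+)$.

We shall use the condition

**(C)** For every $\delta>0$, the set $\{g>0,\ 0<|f/g-c|<\delta\}$ has positive Lebesgue measure.

It holds, for example, if $f$ and $g$ are continuous at some point where $f=cg>0$ and, as is postulated in [1], the set $\{f=cg\}$ has probability zero.

**Lemma 2.**

(a) *The vectors $(\int u_1,\int u_2,D(u),K(u))$ with $K(u)<\infty$ form a convex set. In particular $I$ is convex and nondecreasing, with $I(0)=0$.*

(b) *Under (C), $I$ is finite near $0$, and its right derivative tends to $0$ as $\varepsilon\downarrow0$.*

(c) *For the excess risk, $\Lambda(t)\le\Sigma t^2/2$, where $\Sigma=1/\pi_1+c^2/\pi_2$.*

*Proof.* (a) Let $u,u'$ and $0<\theta<1$ be given. By Lyapunov's convexity theorem there is a set on which each of the eight integrands concerned has the fraction $\theta$ of its integral. Use $u$ on that set and $u'$ elsewhere.

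(b) For arbitrarily small $\delta$, and one choice of sign, there is a set $E$ with $0<F(E)\le1/4$ on which $\delta/2<\pm\log(f/cg)\le\delta$. Let $f'$ be proportional to $f\exp(\mp2\delta1_E)$, and let $g'=g$. For small $\delta$ this reverses the sign of $f-cg$ on $E$. Thus $D\ge\delta F(E)/4$, while $K=O(\delta^2F(E))$.

It follows that $\inf_{\varepsilon>0}I(\varepsilon)/\varepsilon=0$. By convexity $I(\varepsilon)/\varepsilon\to0$ as $\varepsilon\downarrow0$, and the right derivative at $\varepsilon$ is at most $I(2\varepsilon)/\varepsilon$.

(c) Where $f-cg$ and $f'-cg'$ have opposite signs, $|f-cg|\le|f-f'|+c|g-g'|$. The Pinsker and Cauchy–Schwarz inequalities give $D\le(2\Sigma K)^{1/2}$. Hence $tD-K\le\Sigma t^2/2$. ∎

## 3. An inequality for constant densities

In this section $a\ne0$ is a constant nonnegative vector and $\sigma$ is a constant sign. The least cost of producing the decision $\sigma$ by a uniform change of the densities is

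$$i_\sigma(a)=\min\{\varphi(u|a):u\ge0,\ \sigma\ell(u)\ge0\}.$$

Put $s=(a_1/\tau)^\tau(a_2/(1-\tau))^{1-\tau}$ and $v=s(\tau,1-\tau)$. If $a_1,a_2>0$, direct calculation gives

$$\varphi(u|a)=|a|-s+\varphi(u|v)+\beta\ell(u),\qquad \beta=\log\frac{\tau a_2}{(1-\tau)a_1}.\tag{3}$$

Consequently $i_\sigma(a)=|a|-s$ when $\sigma\ell(a)<0$, with the minimum attained at $v$. This remains true when a coordinate of $a$ vanishes. When $\sigma\ell(a)\ge0$, we have $i_\sigma(a)=0$. In particular $i_\sigma$ is continuous in $(a,\tau)$ and homogeneous of degree one in $a$.

A sample might try to reverse the vote more cheaply by oscillating on the scale of the neighbourhoods. We shall show that this is impossible when $i_\sigma(a)/|a|$ is small. Oscillation has a cost, namely the gap in Jensen's inequality, and the gain from the altered radii is only a small multiple of that gap.

Square roots of vectors are taken by coordinates, and $\|\cdot\|$ is the Euclidean norm of $\mathbb R^2$. We use the elementary bounds

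$$\varphi(u|b)\ge\|\sqrt u-\sqrt b\|^2\ge\frac{|u-b|^2}{2(|u|+|b|)}.\tag{4}$$

Call $u:\mathbb R^p\to[0,\infty)^2$ *admissible* if it is bounded, measurable, and equal to $a$ outside a bounded set. If $B$ is a closed ball centred at $0$, put $B_\theta=\theta^{1/p}B$, so that $\operatorname{vol}B_\theta=\theta\operatorname{vol}B$. Let $\bar u(z)$ be the average of $u$ over $z+B$, and define

$$\rho(z,x)=\|\sqrt{u(z+x)}-\sqrt{\bar u(z)}\|,\qquad T(z)=\frac1{\operatorname{vol}B}\int_{B_2}\rho(z,x)^2\,dx,$$

$$R(z)=\sup_{1/2\le\theta\le2,\ \theta\ne1}\ \frac1{|\theta-1|\operatorname{vol}B}\int_{B_\theta\triangle B}\rho(z,x)\,dx.$$

The next proof borrows two devices from the theory of maximal functions in high dimensions: reduction to lines, and Fourier estimates obtained from sections of a convex body; see [14, 15].

**Lemma 3.** *There is an absolute constant $C_0$ such that, if $a_1,a_2>0$ and $u$ is admissible,*
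$$\int(R^2+T)\le C_0\Gamma,\qquad\text{where}\quad \Gamma=\int\varphi(u|a)-\int\varphi(\bar u|a).$$

*Proof.* In this proof $C$ denotes absolute constants. Let $U,U'$ be independent and uniform on $B$. By translation invariance and (4),

$$\Gamma=\int \mathrm E\,\varphi\big(u(z+U)\,\big|\,\bar u(z)\big)\,dz\ge\int \mathrm E\,\rho(z,U)^2\,dz.\tag{5}$$

Put $H(x)=\int\|\sqrt{u(z+x)}-\sqrt{u(z)}\|^2dz$. Then (5) gives $\mathrm EH(U-U')\le4\Gamma$. By Plancherel's theorem, $H(x)=\int(1-\cos\xi\cdot x)\,\mu(d\xi)$ for a finite positive measure $\mu$. Thus, with $\chi(\xi)=\mathrm E\cos\xi\cdot U$,
$$\int(1-\chi^2)\,d\mu\le4\Gamma.$$

For $\xi\ne0$, Brunn's theorem shows that $\xi\cdot U$ has an even density, nonincreasing on $[0,\infty)$. Its law is therefore a mixture of uniform laws on intervals $[-y,y]$. Since $(\sin y)/y\ge-1/2$ and $\min(1,y^2)\le C(1-(\sin y)/y)$, we obtain
$$\mathrm E\min\{1,(\xi\cdot U)^2\}\le C(1-\chi(\xi)^2).$$

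Write $U=W\Omega$, where $\Omega\in\partial B$, $W^p$ is uniform on $[0,1]$, and $W,\Omega$ are independent. As $P(W\ge1/2)\ge1/2$, the last inequality also holds with $\Omega$ in place of $U$. Hence

$$\mathrm EH(y\Omega)\le C\Gamma\qquad(|y|\le3).\tag{6}$$

In particular $\mathrm EH(U)$ and $\mathrm EH(2^{1/p}U)$ are at most $C\Gamma$. With (5) and the triangle inequality, these give first $\int\rho(z,0)^2dz\le C\Gamma$ and then $\int T\le C\Gamma$.

For $\omega\in\partial B$ let
$$Q_\omega(z)=\sup_J\frac1{|J|}\int_J\|\sqrt{u(z+y\omega)}-\sqrt{u(z)}\|\,dy,$$
where $J$ ranges over subintervals of $[1/2,2]$ having $1$ as an endpoint. In polar coordinates, the radial weight $y^{p-1}$ lies between $1/2$ and $2$ on $B_2\setminus B_{1/2}$. Therefore

$$R(z)\le\rho(z,0)+4\,\mathrm EQ_\Omega(z).\tag{7}$$

Fix $z$ and $\omega$. Put $h(y)=\sqrt{u(z+y\omega)}$, and let $\bar h$ be its average on $[0,3]$. For $0\le y\le1$,
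$$Q_\omega(z+y\omega)\le\|h(y)-\bar h\|+\mathcal M\big(\|h-\bar h\|1_{[0,3]}\big)(y+1),$$
where $\mathcal M$ is the uncentred Hardy–Littlewood maximal operator on the line. Since $\mathcal M$ is bounded on $L_2$,
$$\int_0^1Q_\omega(z+y\omega)^2dy\le C\int_0^3\!\!\int_0^3\|h(y)-h(y')\|^2dy\,dy'.$$
Integration over $z$ gives $\int Q_\omega^2\le C\int_{-3}^3H(y\omega)\,dy$. Now (6) and (7) yield $\int R^2\le C\Gamma$. ∎

**Lemma 4.** *Let $0<\tau_0\le\tau\le1-\tau_0$. There is $\kappa\in(0,1)$, depending only on $\tau_0$, with the following property. Given $a\neq0$, $\sigma$ and $q>0$, one can choose a ball $B$ centred at $0$, with $q/|a|\le\operatorname{vol}B\le2q/|a|$, for which the statement below holds.*

*Let $u$ be admissible and let $\nu=(\nu_1,\nu_2)$ be a pair of finite measures. Let $A$ be a bounded measurable set, each point of which is the centre of a closed ball $B'$ with $|\nu(B')|=q$ and $\sigma\ell(\nu(B'))\ge0$. Then*

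$$\min\{i_\sigma(a),\kappa|a|\}\operatorname{vol}A\le\int\varphi(u|a)+\int_Ar,\tag{8}$$

*where*
$$r(z)=\frac1{\operatorname{vol}B}\sup_{1/2\le\theta\le2}\Big|\nu(z+B_\theta)-\int_{z+B_\theta}u\Big|.$$

*Proof.* Dividing $a,u,\nu,q$ by $|a|$, and exchanging coordinates if necessary, we may assume $|a|=1$ and $\sigma=1$. We may also assume $\ell(a)<0$, since otherwise the left side of (8) is zero. Write $i=i_\sigma(a)=1-s$ and $n_\theta=\nu(z+B_\theta)/\operatorname{vol}B$.

On the compact set of pairs $(a,\tau)$ with $|a|=1$ and $\ell(a)\le0$, the function $i$ vanishes exactly when $a=(\tau,1-\tau)$. Hence $\beta\to0$ and $|a-v|\to0$ uniformly as $i\to0$. Choose $\kappa_1\in(0,1/8]$, depending only on $\tau_0$, so small that $i\le\kappa_1$ implies

$$\max(180\beta^2,\ 40\beta+160i)\le\min(1,1/C_0),\tag{9}$$

$$\varphi(b|a)\ge i\quad\text{whenever } b\ge0,\ |b-v|>1/8.\tag{10}$$

The second requirement can be met because of (4).

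*Case 1: $i\le\kappa_1$.* Here $a_1,a_2>0$ and $7/8\le s\le1$. Take $\operatorname{vol}B=q/s$. Fix $z\in A$, and put
$$y=|\bar u(z)-v|,\qquad S=10T(z)+r(z).$$
We claim that

$$\varphi(\bar u|a)\ge i-180\beta^2R^2-(4\beta+16i)S\quad\text{at }z.\tag{11}$$

If $y>1/8$, this follows from (10). If $S>1/16$, the right side is negative. Suppose then that $y\le1/8$ and $S\le1/16$, so that $3/4\le|\bar u|\le9/8$. We have
$$|u(z+x)-\bar u|\le3\rho+\rho^2\le\tfrac14+10\rho^2.$$
The integral of $u-\bar u(z)$ over $z+B$ is zero, so its integral over $z+B_\theta$ comes from the shell between the two balls. Thus, for $1/2\le\theta\le2$,

$$|n_\theta-\theta\bar u|\le|\theta-1|\min(\tfrac14,3R)+S.\tag{12}$$

Since $\big||\bar u|-s\big|\le y$, it follows that
$$\operatorname{sign}(\theta-1)\,(|n_\theta|-s)\ge\tfrac12|\theta-1|-S-y.$$
In particular $|n_{1/2}|<s<|n_2|$. The ball $B'$ belonging to $z$ is therefore $z+B_\theta$ for some $\theta\in(1/2,2)$. For this $\theta$ we have $|n_\theta|=s$, and so $|\theta-1|\le2(S+y)$.

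Now $\ell(n_\theta)\ge0$ and $|\ell(\cdot)|\le|\cdot|$. Hence (12) gives
$$\ell(\bar u)\ge-12yR-4S.$$
By (4), $\varphi(\bar u|v)\ge y^2/5$. Substitution in (3) gives
$$\varphi(\bar u|a)\ge i+y^2/5-12\beta yR-4\beta S\ge i-180\beta^2R^2-4\beta S.$$
This proves (11). Integrating it over $A$, and using (9) and Lemma 3, we find
$$i\operatorname{vol}A\le\int\varphi(\bar u|a)+\Gamma+\int_Ar=\int\varphi(u|a)+\int_Ar.$$

*Case 2: $i>\kappa_1$.* By compactness, $\ell(a)\le-8\delta$ for some $\delta\in(0,1/8]$ depending only on $\tau_0$. Take $\operatorname{vol}B=q$, and now put
$$S(z)=r(z)+\frac1{\operatorname{vol}B}\int_{z+B_2}(|u-a|-\delta)_+.$$
If $S(z)\le\delta$, then $|n_\theta-\theta a|\le3\delta$ for $1/2\le\theta\le2$. This implies $|n_{1/2}|<1<|n_2|$, and $\ell(n_\theta)\le-\delta$ throughout that range. Hence $z\notin A$.

Thus $S>\delta$ on $A$. By Fubini's theorem and (4),
$$\delta\operatorname{vol}A\le\int_Ar+2\int(|u-a|-\delta)_+\le\int_Ar+C_1\int\varphi(u|a),$$
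where $C_1\ge1$ depends only on $\delta$.

The choice $\kappa=\min(\kappa_1,\delta/C_1)$ gives (8) in both cases. ∎

## 4. Samples of Poisson size

We now let $a=(a_1,a_2)$ be any pair of nonnegative integrable functions, and $\sigma$ any measurable sign function. Take two independent Poisson processes with intensities $Na_1$ and $Na_2$. Let $\nu$ be the pair of their counting measures, divided by $N$.

Suppose that $k\to\infty$, $q=k/N\to0$ and $\tau_N\to\tau\in(0,1)$. Let $A_N$ be the set of points $z$ which are centres of a closed ball $B'$ with
$$|\nu(B')|=q,\qquad \sigma(z)\ell_{\tau_N}(\nu(B'))\ge0.$$
From now on $\kappa$ is the constant of Lemma 4 for $\tau_0=\frac12\min(\tau,1-\tau)$.

**Theorem 5.** *If $\psi$ is measurable and $0\le\psi\le\kappa|a|$, then*
$$\limsup\frac1N\log \mathrm E\exp\Big(N\int_{A_N}\psi\Big)\le\int\big(\psi-i_\sigma(a)\big)_+.$$

*Proof.* We apply Lemma 4 to a histogram whose cells are much smaller than the neighbourhoods, but only $o(N)$ in number.

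First round the positive values of $a_1,a_2$ up, and those of $\psi$ down, to integer powers of $1+\eta$. This preserves $\psi\le\kappa|a|$. The likelihood ratio of the old Poisson law to the new one is at most $\exp(N\eta\int|a|)$, and $\int_{A_N}\psi$ decreases by at most $\eta\int\psi$. As $\eta\to0$, the new right side tends to the old one by dominated convergence. We may therefore assume that $(a,\psi,\sigma)$ takes countably many values.

Fix a new $\eta\in(0,1)$. Choose finitely many disjoint compact sets which carry all but $\eta$ of $\int\psi$, and on each of which $(a,\psi,\sigma)$ is constant with $\psi>0$. Let $E$ be one of them, with constants $a_E,\psi_E,\sigma_E$. Let $B$ be the ball given by Lemma 4 for $a_E,\sigma_E,q,\tau_N$.

Cut space into cubes of side $\zeta q^{1/p}$, where $\zeta>0$ will be fixed below. Call their intersections with $E$ *cells*, omitting those of volume zero, which almost surely contain no points. There are $O(1/q)=o(N)$ cells. Put $u=\nu(\text{cell})/\operatorname{vol}(\text{cell})$ on each cell and $u=a_E$ elsewhere, and let $\Phi_E=\int\varphi(u|a_E)$.

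The variable $N\Phi_E$ is a sum of $o(N)$ independent terms $V\log(V/\mu)-V+\mu$, with $V$ Poisson of mean $\mu$. By Chernoff's bounds, each term exceeds $x$ with probability at most $2e^{-x}$. Therefore

$$\mathrm E\exp\{(1-\eta^2)N\Phi_E\}\le(2/\eta^2)^{o(N)}=e^{o(N)}.\tag{13}$$

We next bound the error $r(z)$ of Lemma 4 for $z\in E$. A cell wholly inside or wholly outside $z+B_\theta$ contributes nothing to $\nu(z+B_\theta)-\int_{z+B_\theta}u$. Any other cell contributes at most the integral of $|u|$ over it. For small $\zeta$ these remaining cells lie in $z+B_3$ and have total volume at most $C_E\zeta\operatorname{vol}B$, where $C_E$ depends only on $p$, the norm and $a_E$.

Since $\varphi(\cdot|a_E)$ grows faster than linearly, there is a constant $C'_E$, depending on $a_E$ and $\eta$, such that
$$|u|\le C'_E+\tfrac\eta3\varphi(u|a_E).$$
Choose $\zeta$ so small that also $C_EC'_E\zeta\le\eta|a_E|$.

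The part of $z+B_\theta$ outside $E$ lies in $E'=(E+B_2)\setminus E$. Adding the contributions and integrating over $z$, we get
$$\int_Er\le\eta|a_E|\operatorname{vol}E+\eta\Phi_E+2|\nu(E')|+2|a_E|\operatorname{vol}E'.$$
Because $E$ is compact and $B$ shrinks to a point, $\operatorname{vol}E'\to0$. Consequently

$$\mathrm E\exp\{2N|\nu(E')|\}=\exp\Big\{(e^2-1)N\int_{E'}|a|\Big\}=e^{o(N)}.\tag{14}$$

Let $i_N$ be the minimum in (8), computed with $\tau_N$. Then
$$\int_{A_N\cap E}\psi\le\big(\psi_E-(1-\eta)i_N\big)_+\operatorname{vol}E+(1-\eta)\,i_N\operatorname{vol}(A_N\cap E).$$
Apply Lemma 4 to the last term. Since $\psi_E\le\kappa|a_E|$ and $\tau_N\to\tau$, we obtain
$$\int_{A_N\cap E}\psi\le\int_E\big[(\psi-i_\sigma(a))_++2\eta|a|\big]+(1-\eta^2)\Phi_E+2|\nu(E')|+o(1),$$
with a nonrandom $o(1)$.

For large $N$ all the sets $E$ and $E'$ are disjoint, so the variables $\Phi_E$ and $\nu(E')$ are all independent. Sum over $E$ and use (13) and (14). The upper limit in the theorem is then at most
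$$\int(\psi-i_\sigma(a))_++2\eta\int|a|+\eta.$$
Let $\eta\to0$. ∎

## 5. The nearest neighbour procedure and its efficiency

We return to samples of sizes $m$ and $n$, and to the notation of Section 2.

**Theorem 6.** *There is $t_0>0$, depending only on $c$ and $\pi$, such that the following holds under (2), for every dimension, every norm and every pair of Lebesgue densities.*

(a) *For every $\varepsilon>0$, the nearest neighbour procedure satisfies*
$$\limsup\frac1N\log P(\Delta_N\ge\varepsilon)\le-\sup_{0\le t\le t_0}\{t\varepsilon-\Lambda(t)\}.$$
*For the excess risk, the right side is at most $-\frac12\min(\varepsilon^2/\Sigma,\ t_0\varepsilon)$.*

(b) *The procedure is consistent. At every $\varepsilon>0$ where $I$ is finite and has right derivative at most $t_0$, it is efficient, and*
$$\lim\frac1N\log P(\Delta_N\ge\varepsilon)=-I(\varepsilon).\tag{15}$$
*Under (C), this holds for all $\varepsilon$ in an interval $(0,\varepsilon_0)$, where $\varepsilon_0>0$ depends on $f,g,c,\pi$ but not on the norm or the sequence $k$.*

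*Proof.* We represent the samples as conditioned Poisson processes, and choose their intensities by convex duality. Put
$$t_0=\min\Big\{\frac{\kappa\pi_1}2,\ \frac{\kappa\pi_2}{2c},\ \frac{\min(\pi_1,\pi_2)}{6(1+c)}\Big\},$$
and fix $t\in[0,t_0]$. For $\lambda_1,\lambda_2>0$ write
$$b=(\lambda_1a_1,\lambda_2a_2),\qquad h(\lambda)=\sum_j\pi_j(\lambda_j-1-\log\lambda_j).$$
If $\lambda_1,\lambda_2\ge1/2$, then $tw\le t(f+cg)\le\kappa|b|$.

By Stirling's formula, Poisson processes with intensities $Nb_1,Nb_2$ have exactly $m$ and $n$ points with probability $e^{-Nh(\lambda)+o(N)}$. Given this event, they are distributed as our two samples. Spheres have Lebesgue measure zero, so almost surely there are no distance ties at almost every $z$. With $\tau_N=cm/(cm+n)$, we then have $\Delta_N\le\int_{A_N}w$. Theorem 5 and Markov's inequality give, for $\lambda_1,\lambda_2\ge1/2$,

$$\limsup\frac1N\log P(\Delta_N\ge\varepsilon)\le-t\varepsilon+\int(tw-i_\sigma(b))_++h(\lambda).\tag{16}$$

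First take $\lambda=(1,1)$. Since $i_\sigma(a)>0$ wherever $w>0$, the integral in (16) is $o(t)$ as $t\downarrow0$. The right side is therefore negative for small $t$. This proves consistency.

For (a), consider the function
$$V(x)=\sup\Big\{tD(u)-K(u):\int u=x\Big\},\qquad x\in(0,\infty)^2.$$
It is finite, it is concave by Lemma 2(a), and $V(\pi)=\Lambda(t)$. Choose $\lambda$ so that $(-\log\lambda_1,-\log\lambda_2)$ is a supergradient of $V$ at $\pi$. Since
$$\varphi(u|b)=\varphi(u|a)-\sum_ju_j\log\lambda_j+\sum_j(\lambda_j-1)a_j,$$
every $u$ with both masses positive satisfies

$$tD(u)-\int\varphi(u|b)\le\Lambda(t)-h(\lambda).\tag{17}$$

Taking $u=b$ gives
$$h(\lambda)\le\Lambda(t)\le t(1+c)\le\tfrac16\min(\pi_1,\pi_2).$$
As $\log2-\frac12>\frac16$, both $\lambda_j$ exceed $1/2$. Thus (16) applies.

Let $E=\{i_\sigma(b)<tw\}$. Both coordinates of $b$ are positive on $E$: if exactly one vanishes then $i_\sigma(b)=|b|>tw$, and if both vanish then $w=0$. Off $E$ take $u=b$. On $E$ take the minimizer defining $i_\sigma(b)$, and multiply by $1+\eta$ its first coordinate if $\sigma=1$, or its second if $\sigma=-1$.

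Then $\sigma\ell(u)>0$ on $E$. Also $\varphi(u|b)\to i_\sigma(b)$ there as $\eta\downarrow0$, and the convergence is dominated by a constant multiple of $|b|$. Hence (17) gives
$$\int(tw-i_\sigma(b))_+\le\Lambda(t)-h(\lambda).$$
Substitution in (16) proves the first assertion of (a). The second follows from Lemma 2(c), with $t=\min(t_0,\varepsilon/\Sigma)$.

Finally, suppose that $I$ has right derivative $t\le t_0$ at $\varepsilon$. Then $I(\varepsilon+)=I(\varepsilon)$, and convexity gives $t\varepsilon-\Lambda(t)=I(\varepsilon)$. Part (a) and Theorem 1 together give (15). The last assertion follows from Lemma 2(b). ∎

**Remarks.** (1) Within the range of (15), every norm and every choice of $k$ allowed by (2) give the same exponent. By Theorem 1, no consistent method of choosing them from the data can improve it.

(2) The conclusions are asymptotic for a fixed pair of densities. The sample size at which they take effect may depend on $f$, $g$, $p$, the norm and the sequence $k$. We have not tried to optimize $\kappa$ or $t_0$.

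(3) Equation (15) cannot hold without some restriction. If $F$ is uniform on $[0,1]$ and $G$ on $[1,2]$, then $I(\varepsilon)=\infty$ for all $\varepsilon>0$. Yet with probability $2^{-m}$ all the $X$'s lie below $1/2$, and then $(4/5,1)$ is assigned to $G$ with conditional probability tending to one. We have not determined the full range of $\varepsilon$ for which (15) holds.

## 6. The majority vote

For comparison with (1), suppose now that the $N$ observations are independent and carry random labels $1$ and $2$. Let $a_j$ be the joint density of the observation and the label $j$, so that $\int|a|=1$. The procedure takes a majority vote among the $k$ nearest observations, deciding a tied vote in any way. Put

$$w=|a_1-a_2|,\qquad d=(\sqrt{a_1}-\sqrt{a_2})^2,\qquad J(\varepsilon)=\inf\Big\{\int_Ad:\int_Aw\ge\varepsilon\Big\}.$$

Then $L_N-L^*$ is the integral of $w$ over the set of wrong decisions. In this section $\tau=1/2$, so $\kappa$ is an absolute constant.

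**Theorem 7.** *Let $k\to\infty$ and $k/N\to0$. For every dimension, every norm and every such pair $a$, the following hold.*

(a) *If $0<\varepsilon<\varepsilon_1=\int_{\{d\le\kappa w\}}w$, then*
$$\lim P(L_N-L^*\ge\varepsilon)^{1/N}=1-J(\varepsilon).$$
*For any procedure whose error tends to $L^*$ in probability for all pairs $a$, the corresponding lower limit is at least $1-J(\varepsilon)$.*

(b) *If $0<\varepsilon\le\kappa/2$, then*
$$\limsup P(L_N-L^*\ge\varepsilon)^{1/N}\le\sqrt{1-\varepsilon^2}.$$
*No procedure of the kind described in (a) admits a smaller bound valid for all $a$. For every $\varepsilon\in(0,1]$, the upper limit is at most $e^{-\kappa\varepsilon^2/2}$.*

*Proof.* Let $\sigma$ point to the less probable label. Then $i_\sigma(\lambda a)=\lambda d$ for every number $\lambda>0$. Take Poisson processes with intensities $N\lambda a_1$ and $N\lambda a_2$, and condition them to have $N$ points in all. As in (16), for $0\le t\le\kappa\lambda$,

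$$\limsup\frac1N\log P(L_N-L^*\ge\varepsilon)\le-t\varepsilon+\int(tw-\lambda d)_++\lambda-1-\log\lambda.\tag{18}$$

(a) Since $w\,dz$ has no atoms, there are $t'\in(0,\kappa]$ and a set $A$ such that
$$\{d<t'w\}\subset A\subset\{d\le t'w,\ w>0\},\qquad\int_Aw=\varepsilon.$$
This set maximizes $\int_A(t'w-d)$. Hence $J(\varepsilon)=\int_Ad<1$ and $\int(t'w-d)_+=t'\varepsilon-J(\varepsilon)$. With $\lambda=1/(1-J(\varepsilon))$ and $t=\lambda t'$, the right side of (18) equals $\log(1-J(\varepsilon))$.

For the lower bound, take the corresponding set $A$ for some $\varepsilon'\in(\varepsilon,\varepsilon_1)$. On $A$ the ratio $a_1/a_2$ is bounded away from $0$ and $\infty$, because $\kappa<1$. Replace both coordinates of $a$ on $A$ by $\sqrt{a_1a_2}$, multiply the one belonging to the less probable label by $1+\eta$, and normalize the resulting measure.

The new law has the opposite Bayes decision on $A$. As $\eta\downarrow0$, its Kullback–Leibler divergence from the old law tends to $-\log(1-J(\varepsilon'))$. The proof of Theorem 1 now gives a lower limit of at least $1-J(\varepsilon')$ for every procedure of the stated kind. Let $\varepsilon'\downarrow\varepsilon$, noting that $J(\varepsilon')-J(\varepsilon)\le\kappa(\varepsilon'-\varepsilon)$. The majority vote is of the stated kind by the last assertion of (b), which we deduce next from (18) alone.

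(b) Since $w^2+(|a|-d)^2=|a|^2$, the Cauchy–Schwarz inequality gives
$$(tw-\lambda d)_+\le\big(\sqrt{t^2+\lambda^2}-\lambda\big)|a|.$$
The right side of (18) is therefore at most
$$-t\varepsilon+\sqrt{t^2+\lambda^2}-1-\log\lambda.$$
With $\lambda=1$ and $t=\kappa\varepsilon$, this is at most $-\kappa\varepsilon^2/2$. For $\varepsilon\le\kappa/2$ we may take $\lambda=(1-\varepsilon^2)^{-1/2}$ and $t=\varepsilon/(1-\varepsilon^2)$, which gives $\frac12\log(1-\varepsilon^2)$.

To see that this bound is sharp, let $a_1=\frac{1+\delta}2f$ and $a_2=\frac{1-\delta}2f$, where $f$ is any density and $\varepsilon<\delta\le\kappa$. Then $\varepsilon_1=\delta$ and
$$J(\varepsilon)=\frac\varepsilon\delta\big(1-\sqrt{1-\delta^2}\big).$$
Apply (a) and let $\delta\downarrow\varepsilon$. ∎

It remains to show that the assumption of densities cannot be dropped.

**Theorem 8.** *Suppose that there are $M$ unit vectors in $\mathbb R^p$ at mutual distances greater than $1$, where $M\ge3$ is odd. Let $k=\lfloor\sqrt N\rfloor$ and $0<\varepsilon<1/4$. There is a distribution of labelled observations for which the majority vote satisfies*
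$$\limsup\frac1N\log P(L_N-L^*\ge\varepsilon)\ge-\frac{48\varepsilon^2}{M+1},$$
*however distance ties are broken.*

For the Euclidean norm, $M$ may be taken exponentially large in $p$.

*Proof.* Call the vectors $x_1,\dots,x_M$, and put $x_0=0$. Let the observation be $\sum_{j\ge1}\alpha^jx_{\xi_j}$, where the $\xi_j$ are independent and uniform on $\{0,\dots,M\}$. Independently, let the label be $1$ with probability $\frac12+\varepsilon$.

Fixing $\xi_1,\dots,\xi_j$ determines a *piece* of level $j$. Call it *central* if $\xi_j=0$. If $\alpha>0$ is small enough, then from any point of a noncentral piece the pieces of level $j$ are met in the following order: all of its own piece, then all of the central piece with the same $\xi_1,\dots,\xi_{j-1}$, then the rest.

Take $N=(M+1)^{2j}/4$ and let $j\to\infty$. Each piece of level $j$ has expected count $k/2$. Hence the $k$ neighbours of such a point differ by only $o_P(k)$ observations from those in the two pieces just named.

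Now change the probability of label $1$ to $\frac12-2\varepsilon$ on the central pieces of level $j$. Under the changed law, the proportion of label $1$ among these neighbours tends in probability to $\frac12-\frac\varepsilon2$. The excess error, computed for the original law, is then at least $2\varepsilon M/(M+1)-o_P(1)$. It exceeds $\varepsilon$ with probability tending to one.

Under the changed law, the log likelihood ratio of one observation has a distribution independent of $j$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we see that its mean is at most
$$\frac1{M+1}\cdot\frac{(3\varepsilon)^2}{\frac14-\varepsilon^2}\le\frac{48\varepsilon^2}{M+1}.$$
The change of measure in Theorem 1 completes the proof. ∎
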